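# A Single Counterexample to Score Decay in Tree Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Bradley and Guestrin's theorem that every symmetric Local Linear Entropy Score violates the Score Decay Assumption on some nontrivial tree Conditional Random Field (CRF). We exhibit one chain, with five binary outputs and five binary inputs, in which an edge and a non-edge spanning it have the same local distribution. The proof has no cases and applies to all local scores, linear or not. Separately, we show that every nonzero symmetric Local Linear Entropy Score can be made to prefer the non-edge strictly.

## 1. Introduction

A tree-structured distribution $P(\mathcal Y)$ can be learned by weighting each pair of variables by mutual information and taking a maximum spanning tree (Chow & Liu, 1968). For a *Conditional Random Field* $P(\mathcal Y|\mathcal X)$ (Lafferty et al., 2001), the analogous weights condition on all of $\mathcal X$, which makes them hard to estimate. One would prefer to score a pair of outputs using only their own inputs. The main theoretical result of Bradley and Guestrin (2010, Theorem 2) is that no symmetric linear combination of local entropies always ranks the pairs correctly.

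In this note, we prove their theorem without examining the form of the score. A factor joining two inputs disappears from $P(\mathcal Y|\mathcal X)$, but it still creates dependence between outputs when those inputs are summed out. We use one such factor to close two edges of a chain into a symmetric triangle. No local score can tell which side of the triangle is the false one.

## 2. Tree CRFs with Local Inputs

We first fix the class of models. Each *output* $Y_i\in\mathcal Y$ is assigned *local inputs* $X_i\subseteq\mathcal X$ by an *input mapping*. A *tree CRF* with structure $T$ *obeys the input mapping* if

$$P(y|x)=\frac1{Z(x)}\prod_{(i,j)\in T}\phi_{ij}(y_i,y_j,x_i,x_j).$$

Factors on a single pair $(y_i,x_i)$ may be absorbed into the edge factors. As in Bradley and Guestrin (2010), the input distribution $P(\mathcal X)$ is unrestricted.

Their theorem excludes *trivial* potentials, meaning those which are deterministic or effectively absent. We meet this requirement in a strong form. Call a model *admissible* if it is a tree CRF obeying the input mapping and:

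- $P(\mathcal X)$ and all factors are strictly positive;
- no edge factor, at any value of its inputs, is a function of $y_i$ times a function of $y_j$.

The endpoints of each edge are then dependent given all other variables, so $T$ is the only tree representing the model.

### 2.1. Related Work

Bradley and Guestrin (2010) give a proof sketch. They expand the score in nine groups of entropies, use a list of cases to force it toward $I(Y_i;Y_j)$, and argue that such a score fails on other models. This sketch is the only earlier argument we know; we were unable to consult the thesis of Bradley (2013). We take two ingredients from their paper: the comb-shaped model of their Figure 1, which they use against two particular scores, and the observation that factors over $\mathcal X$ may be chosen freely. We use none of their results.

It is well known that indirect paths can imitate an edge. Bento and Montanari (2011, Section 1.1) use many weak paths to approximate one edge of an Ising model, and they note a similar example of Netrapalli et al. (2010). Identity (1) below is the classical series, or decoration-iteration, rule (Fisher, 1959; see also Strečka, 2010). Our contribution is to route the imitating path through the inputs and match it exactly to the true edges. The conditional model remains a tree, and symmetry replaces the case analysis.

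## 3. Failure of Local Scores

### 3.1. Score Decay Assumption

The following two notions are due to Bradley and Guestrin (2010).

**Definition:** A score $S$ satisfies the *Score Decay Assumption (SDA)* on a model with tree $T$ if $S(i,j)>S(k,l)$ whenever $k,l$ are non-adjacent in $T$ and $(i,j)$ is an edge of the path joining them.

**Definition:** A *Local Linear Entropy Score* $S(i,j)$ is a fixed linear combination of entropies of subsets of $\{Y_i,X_i,Y_j,X_j\}$. It is *symmetric* if $S(i,j)=S(j,i)$ always holds.

Write $W_i=(Y_i,X_i)$. More generally, call a score *local* if $S(i,j)$ is a fixed function of the joint distribution of $(W_i,W_j)$. Every Local Linear Entropy Score is local. All scores below are computed from exact distributions.

### 3.2. The Counterexample

The last sentence of the following theorem is Theorem 2 of Bradley and Guestrin (2010).

**Theorem 1** *There is an admissible model on which every local score violates the SDA. In particular, every symmetric Local Linear Entropy Score, evaluated exactly, violates the SDA on a tree CRF which obeys the input mapping and has no trivial potentials.*

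```
       t          t^5         t^5          t
 Y1 -------- Y2 -------- Y3 -------- Y4 -------- Y5
 |           |           |           |           |
 | t         | t         | t         | t         | t
 |           |           |           |           |
 X1          X2          X3          X4          X5
 |                                               |
 +---------------------- t ----------------------+
```

*Figure 1.* A comb whose end inputs are joined. A line labeled $s$ represents the factor $b_s$.

**Proof:** Let all variables take values in $\{-1,+1\}$, and put $b_s(u,v)=1+suv$. Since terms linear in $v$ cancel,

$$\sum_{v=\pm1}b_r(u,v)\,b_s(v,w)=2\,b_{rs}(u,w).\tag{1}$$

Let $t=1/2$ and take the model of Figure 1:

$$P(y,x)\propto b_t(x_1,x_5)\;b_t(y_1,y_2)\,b_{t^5}(y_2,y_3)\,b_{t^5}(y_3,y_4)\,b_t(y_4,y_5)\prod_{i=1}^5 b_t(y_i,x_i).$$

The first factor cancels when we condition on $x$. Thus $P(y|x)$ is a CRF on the chain $1-2-3-4-5$ obeying the input mapping. It is admissible because, for $0<s<1$, the $2\times2$ matrix $b_s$ has positive entries and determinant $4s\ne0$.

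Now sum out $y_1,x_1,x_5,y_5$. These variables occur only in the five factors $b_t$ along the path $Y_2-Y_1-X_1-X_5-Y_5-Y_4$. Four applications of (1) reduce that path to $16\,b_{t^5}(y_2,y_4)$, so

$$P(w_2,w_3,w_4)\propto b_{t^5}(y_2,y_3)\,b_{t^5}(y_3,y_4)\,b_{t^5}(y_2,y_4)\prod_{i=2}^4 b_t(y_i,x_i).$$

This expression is unchanged by exchanging $w_3$ and $w_4$. Hence $(W_2,W_3)$ and $(W_2,W_4)$ have the same distribution, and every local score has $S(2,3)=S(2,4)$. But the edge $(2,3)$ lies on the path from $2$ to $4$, so the SDA requires $S(2,3)>S(2,4)$. ■

The example extends to any larger number of outputs. Continue the comb beyond $Y_5$ with factors $b_t$. The new variables sum out to a constant, leaf by leaf, because $\sum_v b_t(u,v)=2$.

## 4. Strict Violations

The proof of the theorem is complete, and this section is a supplement. Theorem 1 violates the SDA by a tie. No stronger conclusion can hold for the whole class, which contains the zero score. For every other symmetric score in the class, however, the same idea gives a failure which no tie-breaking rule can repair.

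**Proposition 2** *Let $S$ be a symmetric Local Linear Entropy Score which is not identically zero on finite-valued variables. There is an admissible model on the chain $1-2-3-4-5$ with $S(2,4)>S(2,3)$. The true chain is then not a maximum spanning tree.*

**Proof:** Write $f(\mu)$ for the score of a pair with distribution $\mu$. The function $f$ vanishes on point masses but not everywhere. We can therefore choose finite output and input alphabets $A$ and $B$, with $|A|\ge2$, so that $f$ is nonconstant on distributions over $\Omega^2$, where $\Omega=A\times B$. It is also continuous there.

We first find a triangle with unequal scores. Consider distributions on $\Omega^3$ of the form

$$Q(w_2,w_3,w_4)\propto\psi_{23}(w_2,w_3)\,\psi_{34}(w_3,w_4)\,\psi_{24}(w_2,w_4)$$

with nonnegative factors, and suppose that all of them have $S(2,3)=S(3,4)$. Let $\nu$ be uniform on $\Omega$. Taking $Q=\mu\otimes\nu$ gives $f(\mu)=f(\mu'\otimes\nu)$ for every $\mu$ on $\Omega^2$, where $\mu'$ is the second marginal of $\mu$. Applying this identity twice gives $f(\mu)=f(\nu\otimes\nu)$, contradicting that $f$ is nonconstant.

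So some $Q$ has two unequal scores. Positive matrices of rank at least two are dense among nonnegative $|A|\times|A|$ matrices. By continuity, we may thus assume that each of the three factors is such a matrix at every value of its inputs. Since $S$ is symmetric, we may relabel the triangle so that $S(2,4)>S(2,3)$.

We next replace $\psi_{24}$ by a path through two inputs. View $\psi_{24}$ as an $\Omega\times\Omega$ matrix, let $J$ be the all-ones matrix, and set

$$K=I+\epsilon J,\qquad G=K^{-1}\psi_{24}K^{-1}.$$

As $\epsilon\to0$, we have $G\to\psi_{24}$. Fix $\epsilon>0$ small enough that $G$ has positive entries. Let $L(y\,|\,y',x)$, for $y,y'\in A$ and $x\in\Omega$, be any positive conditional distribution which depends on $y'$ for each $x$. With $x_1,x_5\in\Omega$ and $y_1,y_5\in A$, define

$$\begin{aligned}P(y,x)\propto{}&G(x_1,x_5)\,\big[L(y_1|y_2,x_1)K(w_2,x_1)\big]\,\psi_{23}(w_2,w_3)\\&\times\psi_{34}(w_3,w_4)\,\big[K(x_5,w_4)L(y_5|y_4,x_5)\big].\end{aligned}$$

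Conditioning on $x$ cancels $G$ and leaves four positive chain factors obeying the input mapping. Neither bracketed factor splits into functions of its two outputs, since a stochastic matrix of rank one has equal rows. The model is therefore admissible.

Summing out $y_1,y_5$ removes both copies of $L$, and summing out $x_1,x_5$ then produces $KGK=\psi_{24}$. Hence $(W_2,W_3,W_4)$ has distribution $Q$, and $S(2,4)>S(2,3)$. Replacing edge $(2,3)$ by $(2,4)$ gives a spanning tree of strictly greater weight. ■

## 5. Discussion

Theorem 1 shows that the negative result follows from locality alone. It holds for one binary model in which each output interacts directly with only its neighbors and its own input. Nonlinear or asymmetric scores of the same four variables therefore cannot satisfy the SDA in general either.

The result does not exclude learners which condition on more inputs: in Figure 1, conditioning on $X_1$ already cuts the imitating path. The counterexample also relies on a direct interaction between the inputs of distant outputs. Limiting such interactions is a natural starting point for Bradley and Guestrin's question of which tree CRFs can be recovered by local scores.
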